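# Minimax estimation of conditional distributions, uniformly in the functional index, under random left truncation

Claude

*Autonomous unpublished manuscript*

**Abstract.** A bounded Hilbert-valued covariate $X$ and a response $Y$ with continuous distribution function $F$ are observed only when $Y\ge T$, where $T$ is independent of them and has distribution function $G$. We find, up to constants, the minimax risk for estimating the conditional distribution function of $Y$ given $\langle X,\theta\rangle$, uniformly over a Hilbert ball or a Sobolev ellipsoid of indices $\theta$. The projections are assumed to have bounded $s$-Hölder densities given $Y$, and the error is measured where their marginal density is bounded below. The truncation need only satisfy the identifiability condition $G(Y)>0$, and the constants do not depend on $F$, $G$ or $n$. The rate is attained by a kernel estimator whose bandwidths vary with the Lynden-Bell weights. Over the ball, the untruncated rate $n^{-s/(2s+3)}$ survives if and only if $\int G^{-s/(s+3)}dF<\infty$. For the joint distribution function of $(\langle X,\theta\rangle,Y)$, with bounded densities only, the Lynden-Bell estimator itself is rate optimal over the ball, and its worst-case rate is $n^{-1/3}$ if and only if $\int dF/\sqrt G<\infty$.

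*2020 Mathematics Subject Classification.* Primary 62G05, 62G20; Secondary 62N02, 62R10.

*Keywords.* Conditional distribution, cumulative hazard, functional single index, Lynden-Bell estimator, minimax rate, truncated data.

## 1. Introduction

Single index methods replace a curve $X$ by one projection $\langle X,\theta\rangle$. They were brought to functional data by Ferraty *et al.* [10]. Aït-Saïdi *et al.* [2] studied the choice of $\theta$ by cross-validation, and Chen *et al.* [7] obtained polynomial rates for regression. Because $\theta$ is chosen from the data, one needs error bounds that hold for all candidate indices at once.

Mekkaoui *et al.* [16] stated such bounds for the conditional distribution, density and hazard of a left-truncated response, using the weights of Lynden-Bell [15]. Two hypotheses limit their results. Their entropy condition (U4) forces the covering numbers of the index set to grow polynomially, which excludes every infinite-dimensional ellipsoid. They also require the support of $T$ to start strictly before that of $Y$. This makes the weights $1/G(Y)$ bounded, and excludes length-biased sampling of lifetimes that can be arbitrarily short.

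Each difficulty has been studied separately. For unbounded weights, the root-$n$ theory of Woodroofe [20] and Stute and Wang [18] rests on conditions such as $\int dF/G<\infty$. For equal weights, Bartl and Mendelson [4, 5] proved Dvoretzky–Kiefer–Wolfowitz inequalities that are uniform over sets of projections. A cube-root rate appears, for Gaussian vectors and equal weights, in the work of Oymak and Recht [17], Dirksen *et al.* [8] and Dirksen and Strachan [9].

This paper treats the two difficulties together, for bounded covariates whose projections have regular densities given $Y$. Let $F^*$ be the distribution function of an observed response. We show that the minimax uniform risk is of the order of
$$\delta_n=\left(\int F^{\,q-1}\,\min\{1,(nF^*)^{-\rho q}\}\,dF\right)^{1/q},\tag{1}$$
with the exponents $\rho$ and $q$ given in (2). The formula has a simple reading. The stratum $\{Y\le y\}$ has mass $F(y)$ and supplies about $nF^*(y)$ observations, so it contributes an error $F(y)(nF^*(y))^{-\rho}$. The contributions of different scales add up in $\ell^q$.

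The main difficulty is the exponent $q$. Summing an equal-weight bound over the strata gives $1$ in place of $q$, as in the multiplier inequality of Han and Wellner [11], and this is not sharp. To obtain $q$ we show that an index chosen from the data has one budget of information, which all strata must share. Gaussian perturbation of the index comes from PAC-Bayesian margin bounds [13], and the use of mutual information from [3, 21]. For the ball, the budget is a form of Bergmans' converse for the Gaussian broadcast channel [6]. Observation-dependent bandwidths are classical in density estimation [1]. To our knowledge, the resulting weighted inequalities, the rate (1) and the integrability criteria are new.

Section 2 defines the model and the estimators. Section 3 contains the assumptions and the upper bounds, and Section 4 the lower bounds. Section 5 gives examples, and the lemmas are proved in Section 6.

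## 2. Model, notations and estimators

Let $\mathcal H$ be a real Hilbert space with orthonormal basis $(e_k)_{k\ge0}$, and write $\theta_k=\langle\theta,e_k\rangle$. For $\alpha\ge0$ put
$$\mathcal E_\alpha=\Big\{\theta:\theta_0^2+\sum_{k\ge1}k^{2\alpha}\theta_k^2\le2\Big\},\qquad \Theta_\alpha=\{\theta\in\mathcal E_\alpha:\theta_0=1\}.$$
Fixing one coordinate is the usual normalization of an index. The set $\Theta_0$ is a ball, and is not compact.

Let $(X,Y)$ take values in $\mathcal H\times\mathbb R$ and let $T$ be the truncation variable. Denote by $F$ and $G$ the distribution functions of $Y$ and $T$, and put $\mu=\mathbb P(Y\ge T)$. We observe $n$ independent triples $(X_i,Y_i,T_i)$ with the law of $(X,Y,T)$ given $Y\ge T$. When $T$ is independent of $(X,Y)$, the law of $Y_i$ is $dF^*=\mu^{-1}G\,dF$, and the law of $X_i$ given $(Y_i,T_i)$ is that of $X$ given $Y=Y_i$.

The jumps of the Lynden-Bell estimator of $F$ are
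$$W_i=\frac1{R_i}\prod_{j:\,Y_j<Y_i}\Big(1-\frac1{R_j}\Big),\qquad R_i=\#\{j:T_j\le Y_i\le Y_j\}.$$
In the absence of ties they sum to one. For continuous $F$ and $G$, an identity of He and Yang [12] shows that they are proportional to the weights $1/G_n(Y_i)$ of [16] whenever the estimate of $\mu$ is positive.

We consider two problems over a set $\Theta$ of indices. Neither assumes that one index carries all the dependence between $X$ and $Y$.

- **Problem (J).** Estimate $J(\theta,t,y)=\mathbb P(\langle X,\theta\rangle\le t,\,Y\le y)$. Here $0\le\alpha<1/2$, and we set $s=0$ and $\nu=1$.
- **Problem (C).** Estimate $F(\theta,y,x)=\mathbb P(Y\le y\mid\langle X,\theta\rangle=\langle x,\theta\rangle)$. Here $\alpha\ge0$, the number $s>0$ is a known smoothness, and $\nu=s$.

In each problem, $\delta_n$ is defined by (1) with
$$d=\frac2{1+2\alpha},\qquad\lambda=2s+1+d,\qquad\rho=\frac\nu\lambda,\qquad\frac1q=1-\frac{\rho d}2.\tag{2}$$
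Note that $0<\rho<1/2$, $q>1$ and $q(1-\rho)\le1$.

For a nonzero $a\in[0,\infty)^n$, rank the coordinates in decreasing order, breaking ties by label. For $l\ge0$ with $2^l\le n$, let $\mathcal I_l$ be the set of labels with rank in $[2^l,2^{l+1})$, and let $A_l$ be the coordinate of rank $2^l$. Define
$$\|a\|_{\rho,q}=\Big(\sum_l\big(2^{l(1-\rho)}A_l\big)^q\Big)^{1/q},\qquad b_l=\Big(\frac{2^{l(1-\rho)}A_l}{\|a\|_{\rho,q}}\Big)^q,\qquad h_l=\big(2^{-l}b_l^{d/2}\big)^{1/\lambda}.\tag{3}$$
Blocks with $A_l=0$ are discarded, and $\|0\|_{\rho,q}=0$. For $i\in\mathcal I_l$ and a kernel $K$, put
$$k_i^a(\theta,t)=\mathbf 1_{\{\langle X_i,\theta\rangle\le t\}}\ \text{ in (J)},\qquad k_i^a(\theta,t)=\frac1{h_l}K\Big(\frac{t-\langle X_i,\theta\rangle}{h_l}\Big)\ \text{ in (C)}.$$
Finally, let
$$\widehat\Gamma(\theta,t,y)=\sum_{i=1}^nW_i\,\mathbf 1_{\{Y_i\le y\}}\,k_i^W(\theta,t).$$
In (J) the estimator is $\widehat J=\widehat\Gamma$. In (C) it is
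$$\widehat F(\theta,y,x)=\frac{\widehat\Gamma(\theta,\langle x,\theta\rangle,y)}{\widehat\Gamma(\theta,\langle x,\theta\rangle,\infty)},$$
clipped to $[0,1]$ and set to $0$ if the denominator is not positive. Neither estimator uses $F$ or $G$.

Throughout, $c$ and $C$ are positive constants depending only on $\alpha$, $s$, the kernel and the constant $L$ below. The $\varepsilon_i$ are independent random signs, independent of everything else.

## 3. Main results and assumptions

**(A1)** $F$ is continuous, $T$ is independent of $(X,Y)$, and $G(Y)>0$ almost surely.

**(A2)** $\|X\|\le1$ and $\Theta\subset\mathcal E_\alpha$.

**(A3)** For all $\theta\in\Theta$ and all $y$, the law of $\langle X,\theta\rangle$ given $Y=y$ has a density $p_\theta(\cdot|y)\le L$.

**(A4)** With $k=\lceil s\rceil-1$, these densities satisfy $|p_\theta^{(k)}(t|y)-p_\theta^{(k)}(t'|y)|\le L|t-t'|^{s-k}$ for all real $t,t'$.

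**(A5)** $K$ is the convolution of a bounded integrable function $K_0$ with the standard normal density. Moreover $\int K=1$, $\int|u|^s|K(u)|du<\infty$, and $\int u^jK(u)du=0$ for integers $1\le j<s$.

Problem (J) uses (A1)–(A3), and problem (C) uses (A1)–(A5). With $p_\theta(t)=\int p_\theta(t|y)dF(y)$, the losses are
$$\Delta(\widetilde J)=\sup_{\theta\in\Theta}\sup_{t,y}|\widetilde J-J|,\qquad\Delta(\widetilde F)=\sup_{\theta\in\Theta}\ \sup_{x:\,p_\theta(\langle x,\theta\rangle)\ge1/L}\ \sup_y\big|\widetilde F(\theta,y,x)-F(\theta,y,x)\big|.$$

**Remark 3.1.** The last condition in (A1) says only that no part of the population is unobservable. No smoothness in $y$ is assumed. The kernel with Fourier transform $e^{-\omega^2}\sum_{0\le j\le s}\omega^{2j}/j!$ satisfies (A5). Suprema of the sums considered below can be restricted to countable sets, by approximating $t$ and $y$ from above in (J), and by continuity in $(\theta,t)$ in (C). Other expectations may be read as outer expectations.

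**Theorem 3.2.** *Let $n\ge1$.*

*(i) Under (A1)–(A3) with $\alpha<1/2$, we have $\mathbb E\Delta(\widehat J)\le C\delta_n$, with the exponents of (J).*

*(ii) Under (A1)–(A5), we have $\mathbb E\Delta(\widehat F)\le C\delta_n$, with the exponents of (C).*

*Proof.* Since $|\langle X,\theta\rangle|\le\sqrt2$, only $|t|\le2$ matters. From now on, unmarked suprema run over $\theta\in\Theta$, $|t|\le2$ and $y\in(-\infty,\infty]$.

Let $m_{\theta,t}(y)$ be $\mathbb P(\langle X,\theta\rangle\le t\mid Y=y)$ in (J) and $p_\theta(t|y)$ in (C). Put $\Gamma(\theta,t,y)=\int_{-\infty}^ym_{\theta,t}\,dF$. Define
$$N(u)=\frac n\mu\int_0^uG(F^{-1}(v))\,dv,\qquad u_l=\sup\{u\in[0,1]:N(u)\le2^l\},\quad l\ge0,$$
so that $nF^*=N\circ F$. We compare $W$ with the ideal weights
$$w_i=w(Y_i),\qquad w(y)=\frac{\mu}{nG(y)}\mathbf 1_{\{F(y)>u_0\}}.$$
We have the decomposition
$$\begin{aligned}\widehat\Gamma-\Gamma={}&\sum_iW_i\mathbf 1_{\{Y_i\le y\}}\big(k_i^W-m_{\theta,t}(Y_i)\big)+\sum_i(W_i-w_i)\mathbf 1_{\{Y_i\le y\}}m_{\theta,t}(Y_i)\\&+\Big[\sum_iw_i\mathbf 1_{\{Y_i\le y\}}m_{\theta,t}(Y_i)-\int_{-\infty}^y\mathbf 1_{\{F>u_0\}}m_{\theta,t}\,dF\Big]-\int_{-\infty}^y\mathbf 1_{\{F\le u_0\}}m_{\theta,t}\,dF.\end{aligned}$$
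Apply Lemma 3.3 below to the first term, conditionally on all $(Y_i,T_i)$. The bracket is a centered sum of independent terms. We symmetrize it and apply Lemma 3.3 conditionally on the $Y_i$. Since $m_{\theta,t}$ is bounded, this gives
$$\mathbb E\sup|\widehat\Gamma-\Gamma|\le C\big(\mathbb E\|W\|_{\rho,q}+\mathbb E\|W-w\|_1+\mathbb E\|w\|_{\rho,q}+u_0\big).$$

The coordinate of rank $2^l$ of a vector $a$ is at most $2^{-l}\|a\|_1$. That of $a+a'$ is at most the sum of the coordinates of rank $\lceil2^{l-1}\rceil$ of $a$ and $a'$. Hence $\|W\|_{\rho,q}\le C(\|w\|_{\rho,q}+\|W-w\|_1)$. Lemmas 3.4 and 3.5 now give $\mathbb E\sup|\widehat\Gamma-\Gamma|\le C\delta_n$, which proves (i).

In (C), $F(\theta,y,x)=\Gamma(\theta,t,y)/p_\theta(t)$ at $t=\langle x,\theta\rangle$. If $\sup|\widehat\Gamma-\Gamma|\le1/(2L)$, the estimated denominator is at least $1/(2L)$, and so $\Delta(\widehat F)\le4L\sup|\widehat\Gamma-\Gamma|$. Otherwise the same inequality holds because $\Delta(\widehat F)\le1$. This proves (ii). □

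**Lemma 3.3.** *Let $X_1,\dots,X_n$ be independent, with $\|X_i\|\le1$, and let $\Theta\subset\mathcal E_\alpha$. Suppose that each $\langle X_i,\theta\rangle$, $\theta\in\Theta$, has a density bounded by $L$. In (C), suppose also that it satisfies the bound in (A4) and that (A5) holds. Let $m_i(\theta,\cdot)$ be its distribution function in (J) and its density in (C). Then, for all $a\in[0,\infty)^n$ and all real $y_1,\dots,y_n$,*
$$\mathbb E\sup\Big|\sum_ia_i\mathbf 1_{\{y_i\le y\}}(k_i^a-m_i)\Big|+\mathbb E\sup\Big|\sum_i\varepsilon_ia_i\mathbf 1_{\{y_i\le y\}}m_i\Big|\le C\|a\|_{\rho,q}.$$

**Lemma 3.4.** *Under (A1),*
$$c\delta_n\le\Big(\sum_{l\ge0}(2^{-l\rho}u_l)^q\Big)^{1/q}\le C\delta_n,\qquad\int w\,dF\le C\delta_n^2,\qquad\mathbb E\|w\|_{\rho,q}\le C\delta_n.$$
*In particular, $u_0\le C\delta_n$.*

**Lemma 3.5.** *Under (A1), $\mathbb E\sum_i|W_i-w_i|\le C\delta_n$.*

For the ball, Lemma 3.3 is a weighted Dvoretzky–Kiefer–Wolfowitz inequality in which the $\ell^{3/2}$ norm of the weights replaces the usual $\ell^2$ norm.

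**Corollary 3.6.** *Let the $X_i$ be independent with $\|X_i\|\le1$, let $\Theta\subset\mathcal E_0$, and suppose that every $\langle X_i,\theta\rangle$, $\theta\in\Theta$, has a density bounded by $L$. For all $a_i\ge0$,*
$$\mathbb E\sup_{\theta\in\Theta,\,t\in\mathbb R}\Big|\sum_ia_i\big(\mathbf 1_{\{\langle X_i,\theta\rangle\le t\}}-\mathbb P(\langle X_i,\theta\rangle\le t)\big)\Big|\le C\|a\|_{3/2}.$$
*There are such $X_i$, with $L=1$ and $\Theta=\Theta_0$, for which the left side is at least $\|a\|_{3/2}/5$ for every $a$.*

Theorem 3.2 also controls the stochastic error of the estimator of [16], without entropy or support conditions. Let $K_1\ge0$ have bounded variation and compact support, and let $H$ be a distribution function. Put
$$\check F=\frac{\sum_iW_iK_1(\langle x-X_i,\theta\rangle/h_K)H((y-Y_i)/h_H)}{\sum_iW_iK_1(\langle x-X_i,\theta\rangle/h_K)},$$
with $0/0=0$. Let $\bar F$ be the same ratio with each weighted sum replaced by the expectation under the law of $(X,Y)$.

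**Corollary 3.7.** *Assume (A1)–(A3) with $\alpha<1/2$, and let $\phi>0$. Then $\mathbb E\sup|\check F-\bar F|\le C\delta_n/\phi$, with the exponents of (J). The supremum is over all $\theta\in\Theta$, $x$, $y$, $h_K$, $h_H$ such that $\mathbb EK_1(\langle x-X,\theta\rangle/h_K)\ge\phi$.*

## 4. Optimality of the uniform rates

Take $\Theta=\Theta_\alpha$ and fix $F$ and $G$ as in (A1). Let $\mathcal R_n=\inf\sup\mathbb E\Delta$ be the minimax risk. The supremum is over the laws of $X$ given $Y$ that satisfy (A2)–(A3) in (J), or (A2)–(A4) in (C). The infimum is over all estimators, which may use $F$ and $G$.

**Theorem 4.1.** *There is $L_0=L_0(s)$ such that, for $L\ge L_0$, in each of the problems (J) and (C),*
$$c\,\delta_n\le\mathcal R_n\le C\,\delta_n$$
*for all $n\ge1$ and all $F,G$ satisfying (A1).*

The lower bound uses the following partition.

**Lemma 4.2.** *Under (A1), the set $\{0<F\le1/2\}$ can be partitioned into intervals $B_1,\dots,B_m$, with associated numbers $r_k\in(0,1]$, so that*
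$$\sum_kk^{2\alpha}r_k^2\le C,\qquad nF^*(B_k)\,r_k^{2s+1}\le1,\qquad\sum_kF(B_k)\,r_k^\nu\ge c\delta_n.$$

*Proof of Theorem 4.1.* The upper bound is Theorem 3.2. For the lower bound, let $p_0$ be a smooth density supported in $[-1/2,1/2]$ and equal to $1$ on $[-1/4,1/4]$. Let $\zeta$ be smooth, odd and supported in $[-2,2]$, with $\zeta(1)=1$. Put $\psi=\zeta'$ in (J) and $\psi=\zeta$ in (C), so that $\int\psi=0$. Choose a constant $c_1\in(0,1/8]$ with $4c_1^2\sum_kk^{2\alpha}r_k^2\le1$.

For $\omega\in\{-1,1\}^m$, define the law of $X$ given $Y$ as follows. If $Y\in B_k$, then $X=Ue_0+e_k/2$, where $U$ has density
$$p_0(u)+c_2\,\omega_k\,r_k^s\,\psi\big(u/(c_1r_k)\big).$$
Otherwise $X=Ue_0$, where $U$ has density $p_0$. For a small constant $c_2\le1$, these densities are at least $1/2$ on $[-1/4,1/4]$. Given $Y$, each $\langle X,\theta\rangle$ with $\theta\in\Theta_\alpha$ is a translate of $U$. So the laws are admissible when $L\ge L_0$ and $c_2$ is small.

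The law of the $(Y_i,T_i)$ does not depend on $\omega$. If $\omega$ and $\omega'$ differ only at $k$, the chi-square bound shows that the Kullback divergence between the two samples is at most
$$8c_1c_2^2\|\psi\|_2^2\;nF^*(B_k)r_k^{2s+1}.$$
This is at most $1/2$ for small $c_2$. We argue as in Assouad's lemma [19]. Under the uniform prior on $\omega$, Pinsker's inequality implies that every estimator $\widehat\omega$ satisfies
$$\mathbb P(\widehat\omega_k\ne\omega_k)\ge1/4\quad\text{for each }k.\tag{4}$$

For $\eta\in\{-1,1\}^m$, let $\theta^\eta=e_0-2c_1\sum_k\eta_kr_ke_k$, which belongs to $\Theta_\alpha$. If $Y\in B_k$, then $\langle X,\theta^\eta\rangle=U-c_1\eta_kr_k$. Put
$$z_\omega(\eta)=c_2\sum_kF(B_k)r_k^\nu\omega_k\eta_k\in[-1/2,1/2],$$
and choose $y_0$ with $F(y_0)=1/2$. In (J), $J(\theta^\eta,0,y_0)$ equals $c_1z_\omega(\eta)$ plus a term that does not depend on $\omega$. In (C), $p_{\theta^\eta}(0)=1+z_\omega(\eta)\ge1/L$ and
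$$F(\theta^\eta,y_0,0)=1-\frac1{2(1+z_\omega(\eta))}.\tag{5}$$
Denote the target at this point by $t_\omega(\eta)$. Taking $\eta=\omega$ gives, in both problems,
$$\max_\eta|t_\omega(\eta)-t_{\omega'}(\eta)|\ge c\sum_kF(B_k)r_k^\nu\mathbf 1_{\{\omega_k\ne\omega'_k\}}.$$
Given any estimator, let $t_{\widehat\omega}$ be closest to it in the maximum norm over these points. Then $\max_\eta|t_{\widehat\omega}-t_\omega|\le2\Delta$. By (4) and Lemma 4.2, the average risk is at least $c\sum_kF(B_k)r_k^\nu\ge c\delta_n$. □

Without truncation, $F^*=F$ and $\delta_n$ is of order $n^{-\rho}$. We can now say exactly when this rate survives.

**Corollary 4.3.** *In the setting of Theorem 4.1, $\mathcal R_n=O(n^{-\rho})$ if and only if*
$$\int F^{\,q(1-\rho)-1}\,G^{-\rho q}\,dF<\infty.$$
*Otherwise $n^\rho\mathcal R_n\to\infty$. In particular, over the ball $\Theta_0$:*

- *in (J), $\mathcal R_n=O(n^{-1/3})$ if and only if $\int dF/\sqrt G<\infty$;*
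- *in (C), $\mathcal R_n=O(n^{-s/(2s+3)})$ if and only if $\int G^{-s/(s+3)}dF<\infty$.*

**Corollary 4.4.** *In the setting of Theorem 4.1 for (C), fix $\beta\in(0,1/3]$ and restrict the supremum in the loss to $F(\theta,y,x)\le1-\beta$. The minimax risk for the conditional cumulative hazard $-\log(1-F(\theta,y,x))$ lies between $c\delta_n$ and $C\delta_n/\beta$.*

## 5. Examples

We keep the setting of Theorem 4.1. In this section, the constants implicit in $\asymp$ may depend on $F$ and $G$.

**Example 5.1.** Suppose that $G\asymp F^\kappa$ as $F\downarrow0$, with $\kappa\ge0$. Then $F^*\asymp F^{1+\kappa}$, and (1) gives the following orders for $\mathcal R_n$.

| Problem | Critical value $\kappa_c$ | $\kappa<\kappa_c$ | $\kappa=\kappa_c$ | $\kappa>\kappa_c$ |
|---|---|---|---|---|
| General | $1/\rho-1$ | $n^{-\rho}$ | $n^{-\rho}(\log n)^{1/q}$ | $n^{-1/(1+\kappa)}$ |
| (J), ball | $2$ | $n^{-1/3}$ | $n^{-1/3}(\log n)^{2/3}$ | $n^{-1/(1+\kappa)}$ |
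| (C), ball, $s=1$ | $4$ | $n^{-1/5}$ | $n^{-1/5}(\log n)^{4/5}$ | $n^{-1/(1+\kappa)}$ |

**Example 5.2.** In length-biased sampling, $Y\in[0,\tau]$ and $T$ is uniform on $[0,\tau]$. If the density of $Y$ is bounded above and below near $0$, then $\kappa=1$. The support condition of [16] fails, and so does Woodroofe's condition. Yet $\kappa_c>1$ in all our problems, so truncation does not affect the uniform rate.

**Example 5.3.** Consider (J) over the ball, with $G\asymp F^2\log^b(1/F)$ as $F\downarrow0$. The rate is $n^{-1/3}$ exactly when $b>2$. A bound with $1$ in place of $q=3/2$ would require $b>3$.

## 6. Proofs of technical lemmas

We use symmetrization and Lévy's maximal inequality [14], and the standard properties of the mutual information $I(\cdot\,;\cdot)$. We also use the Donsker–Varadhan inequality: for bounded $f$,
$$\mathbb Ef(A,B)\le I(A;B)+\log\mathbb Ee^{f(A',B)},$$
where $A'$ is a copy of $A$ independent of $B$. The first lemma is the information budget.

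**Lemma 6.1.** *Let $\mathcal D_l$ be finitely many independent random elements, and let $\hat v$ be a function of them taking finitely many values in $\mathbb R^m$. Let $\xi$ be an independent standard Gaussian vector, let $\sigma_l>0$, and put $I_l=I(\mathcal D_l;\hat v+\sigma_l\xi)$. For every $\alpha\ge0$,*
$$\sum_l\sigma_l^2I_l^{1+2\alpha}\le C_\alpha\sum_{k=1}^mk^{2\alpha}\,\mathbb E\hat v_k^2.$$

*Proof.* Put $r=1+2\alpha$, $P_k=\mathbb E\hat v_k^2$, and $\tau_j^2=2^{-j}\max_l\sigma_l^2$ for $j\in\mathbb Z$. For $j\ge0$, let $\mathcal D^j$ collect the $\mathcal D_l$ with $\tau_j\le\sigma_l<\sqrt2\tau_j$, and put $I^j=I(\mathcal D^j;\hat v+\tau_j\xi)$.

Adding noise decreases information, and information is superadditive over independent inputs. So the $I_l$ of group $j$ sum to at most $I^j$. It therefore suffices to bound $\sum_{j\ge0}\tau_j^2(I^j)^r$.

*The case $\alpha=0$.* Let $\xi_1,\xi_2,\dots$ be independent copies of $\xi$, and let $O^j=(\hat v+\tau_0\xi_i)_{i\le2^j}$. The mean of the entries of $O^j$ is $\hat v$ plus Gaussian noise of level $\tau_j$. Write $\mathcal D$ for all the data, and put $E_j=I(\mathcal D;O^j\mid\mathcal D^0,\dots,\mathcal D^{j-1})$. By the chain rule,
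$$E_j=I(\mathcal D^j;O^j\mid\mathcal D^0,\dots,\mathcal D^{j-1})+I(\mathcal D;O^j\mid\mathcal D^0,\dots,\mathcal D^j).$$
The first term is at least $I^j$, by independence of the groups and data processing. The second is at least $E_{j+1}/2$, because $O^{j+1}$ consists of two copies of $O^j$ that are independent given $\mathcal D$. Iterating,
$$\sum_{j\ge0}2^{-j}I^j\le E_0\le\frac{\mathbb E\|\hat v\|^2}{2\tau_0^2},$$
which is the required bound.

*The case $\alpha>0$.* Let $n_i=\#\{k:P_k>\tau_i^2\}$ for $i\in\mathbb Z$. Since $n_i^r\le r\sum_{k:P_k>\tau_i^2}k^{r-1}$, we have
$$\sum_i\tau_i^2n_i^r\le2r\sum_kk^{2\alpha}P_k.$$
The capacity bound for the Gaussian channel gives
$$2I^j\le\sum_k\log\Big(1+\frac{P_k}{\tau_j^2}\Big)=\int_0^\infty\frac{\#\{k:P_k>z\}}{\tau_j^2+z}\,dz\le\sum_in_i\min(1,2^{j-i}).$$
Thus $(\tau_j^{2/r}I^j)_j$ is dominated by the convolution of $(\tau_i^{2/r}n_i)_i$ with $(2^{-i/r}\min(1,2^i))_{i\in\mathbb Z}$. The last sequence is summable because $r>1$. Young's inequality in $\ell^r$ completes the proof. □

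Below, $g$ is an independent standard normal variable and $U_i=\langle X_i,\theta\rangle-t$. We call $u\mapsto\mathbb E\chi(u+\sigma g)$ the *smoothing of $\chi$ at level $\sigma$*.

**Lemma 6.2.** *Let the $X_i$ be independent with $\|X_i\|\le1$, and let $\Theta\subset\mathcal E_\alpha$. Partition the labels into blocks $\mathcal I_l$. For $i\in\mathcal I_l$, let $f_i$ be the smoothing at level $\sigma_l$ of a Borel function $\chi_i$ with $|\chi_i|\le M_l$. Suppose that*
$$\sum_{i\in\mathcal I_l}\mathbb E\chi_i^2(U_i+\sigma_lg)\le Q_l\qquad\text{for all }\theta\in\Theta,\ |t|\le2.$$
*Then*
$$\mathbb E\sup\sum_i\varepsilon_if_i(U_i)\le\sup\Big\{\sum_l\big(2\sqrt{I_lQ_l}+I_lM_l\big):\ I_l\ge0,\ \sum_l\sigma_l^2I_l^{2/d}\le C_\alpha\Big\}.$$

*Proof.* Write $U_i=\langle Z_i,v\rangle$, where $Z_i=(1,X_i)/\sqrt2$ and $v=\sqrt2(-t,\theta)$. Numbering the coordinates from $1$, we have $\|Z_i\|\le1$ and $\sum_kk^{2\alpha}v_k^2\le C_\alpha$.

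By monotone convergence, we may let $v$ range over a finite set. We may also keep only the first $m$ coordinates of $v$ and $Z_i$, and let $m\to\infty$ at the end. This is legitimate because the smoothings of $\chi_i$ and $\chi_i^2$ are bounded and continuous.

Let $\hat v$ maximize $\sum_i\varepsilon_if_i(\langle Z_i,v\rangle)$. Put $\mathcal D_l=(\varepsilon_i,Z_i)_{i\in\mathcal I_l}$, $O_l=\hat v+\sigma_l\xi$ and $I_l=I(\mathcal D_l;O_l)$. For $i\in\mathcal I_l$ and $o\in\mathbb R^m$, define
$$\tilde\chi_i(z,o)=\mathbb E\chi_i\big(\langle z,o\rangle+\sigma_l\sqrt{1-\|z\|^2}\,g\big),$$
$$S_l(o)=\sum_{i\in\mathcal I_l}\varepsilon_i\tilde\chi_i(Z_i,o),\qquad V_l(o)=\sum_{i\in\mathcal I_l}\mathbb E\tilde\chi_i^2(Z_i,o).$$
Integrating over $\xi$ gives $\mathbb ES_l(O_l)=\mathbb E\sum_{i\in\mathcal I_l}\varepsilon_if_i(\langle Z_i,\hat v\rangle)$. The function $V_l$ is deterministic. Conditioning on $\hat v$ and using Jensen's inequality, we get $\mathbb EV_l(O_l)\le Q_l$.

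Let $0<\gamma\le1/M_l$. Since $\cosh x\le1+x^2$ on $[-1,1]$, we have $\mathbb E\exp(\gamma S_l(o)-\gamma^2V_l(o))\le1$ for each fixed $o$. The Donsker–Varadhan inequality gives $\mathbb ES_l(O_l)\le I_l/\gamma+\gamma Q_l$. Optimizing in $\gamma$,
$$\mathbb ES_l(O_l)\le2\sqrt{I_lQ_l}+I_lM_l.$$
Sum over $l$ and apply Lemma 6.1, noting that $1+2\alpha=2/d$. □

*Proof of Lemma 3.3.* Write $\|a\|$ for $\|a\|_{\rho,q}$. By (2) and (3),
$$\sum_lb_l=1,\qquad h_l\le1,\qquad2^lA_lh_l^\nu=\|a\|\,b_l,\qquad2^lh_l^{2s+1}=(b_l/h_l^2)^{d/2}.\tag{6}$$
We shall apply Lemma 6.2 with $\sigma_l=2^kh_l$ for integers $k\ge0$. If $(I_l)$ is admissible there, write
$$I_l=2^{-kd}\,2^lh_l^{2s+1}x_l.$$
By (6), the constraint reads $\sum_lb_lx_l^{2/d}\le C$. Since $d\le2$, it implies
$$\sum_lb_l\big(\sqrt{x_l}+x_l\big)\le C.\tag{7}$$
Also, $U_i+\sigma g$ has a density bounded by $L$, so $\mathbb E\chi^2(U_i+\sigma g)\le L\int\chi^2$. We first prove
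$$\mathbb E\sup\sum_i\varepsilon_ia_ik_i^a\le C\|a\|.\tag{8}$$

*Problem (C).* Take $k=0$ and $\chi_i(u)=a_ih_l^{-1}K_0(-u/h_l)$. We may use $M_l=CA_l/h_l$ and $Q_l=C2^lA_l^2/h_l$. Then
$$\sqrt{I_lQ_l}+I_lM_l\le C2^lA_l\big(h_l^s\sqrt{x_l}+h_l^{2s}x_l\big)\le C\|a\|\,b_l\big(\sqrt{x_l}+x_l\big),$$
and (7) gives (8).

*Problem (J).* Let $\Phi_\sigma$ be the smoothing of $\mathbf 1_{(-\infty,0]}$ at level $\sigma$. Uniformly on bounded sets,
$$\mathbf 1_{(-\infty,0]}=\frac12+\sum_{k\ge0}\big(\Phi_{2^kh_l}-\Phi_{2^{k+1}h_l}\big)+\big(\mathbf 1_{(-\infty,0]}-\Phi_{h_l}\big).$$
The constant $1/2$ contributes zero to the expectation in (8).

The function $\Phi_\sigma-\Phi_{2\sigma}$ is the smoothing at level $\sigma$ of $\mathbf 1_{(-\infty,0]}-\Phi_{\sqrt3\sigma}$. The latter is bounded by $1$, and its square has integral at most $C\sigma$. For the $k$th term we may therefore use $M_l=A_l$ and $Q_l=C2^lA_l^22^kh_l$. This gives
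$$\sqrt{I_lQ_l}+I_lM_l\le C\|a\|\,b_l\big(2^{k(1-d)/2}\sqrt{x_l}+2^{-kd}x_l\big).$$
Since $\alpha<1/2$, we have $d>1$. By (7), the whole series contributes at most $C\|a\|$.

For the last term, let $\Psi_h$ be the smoothing of $e^{-u^2/(2h^2)}$ at level $h$, so that $\Psi_h(u)=2^{-1/2}e^{-u^2/(4h^2)}$. Then $|\mathbf 1_{(-\infty,0]}-\Phi_h|\le\sqrt2\,\Psi_h$ and $\mathbb E\Psi_h(U_i)\le Ch$. By symmetrization,
$$\mathbb E\sup\sum_l\sum_{i\in\mathcal I_l}a_i\Psi_{h_l}(U_i)\le C\sum_l2^lA_lh_l+2\,\mathbb E\sup\sum_l\sum_{i\in\mathcal I_l}\varepsilon_ia_i\Psi_{h_l}(U_i).$$
The first sum on the right equals $\|a\|$ by (6). The second term is bounded exactly as the term $k=0$ above. This proves (8) in (J).

*Conclusion.* For a symmetric process $S$ and any point $v_0$, we have $\mathbb E\sup|S|\le\mathbb E|S(v_0)|+2\,\mathbb E\sup S$. At a fixed point, the variance of the sum in (8) is at most
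$$\sum_l2^lA_l^2\le\|a\|^2\sum_l2^{-l(1-2\rho)}\ \text{ in (J)},\qquad C\sum_l\frac{2^lA_l^2}{h_l}=C\|a\|^2\sum_lb_l^{2-d/2}h_l^d\ \text{ in (C)}.$$
Both are at most $C\|a\|^2$, so (8) holds with absolute values. Lévy's inequality, with the terms ordered by $y_i$, then gives
$$\mathbb E\sup\Big|\sum_i\varepsilon_ia_i\mathbf 1_{\{y_i\le y\}}k_i^a\Big|\le C\|a\|.$$
Symmetrization and Jensen's inequality yield the two bounds of the lemma with $\mathbb Ek_i^a$ in place of $m_i$. In (J) these coincide. In (C), Taylor's formula with (A4) and (A5) gives $|\mathbb Ek_i^a-m_i|\le Ch_l^s$ for $i\in\mathcal I_l$. The total bias is at most $C\sum_l2^lA_lh_l^s=C\|a\|$. □

*Proof of Lemma 3.4.* Up to constants, $\min\{1,N(u)^{-\rho q}\}$ equals $\sum_{l\ge0}2^{-l\rho q}\mathbf 1_{\{u\le u_l\}}$. Integrating against $u^{q-1}du$ gives the first assertion.

The function $N$ is convex and strictly increasing, with $N(0)=0$. Hence $u/N(u)$ is nonincreasing and $u_{l+1}\le2u_l$. Since $F^*\le GF/\mu$, we have $w\le F/(N\circ F)$. Therefore
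$$w(y)\le2^{-l}u_l\quad\text{whenever }F(y)>u_l.\tag{9}$$
It follows that $\int w\,dF\le\sum_l2^{-l}u_l(u_{l+1}-u_l)\le\sum_l2^{-l}u_l^2$. This is at most $C\delta_n^2$, because $u_l\le C2^{l\rho}\delta_n$ and $\rho<1/2$.

Finally, let $n_j=\#\{i:F(Y_i)\le u_j\}$, so that $\mathbb En_j\le2^j$. Given $l$ with $2^l\le n$, let $j\ge0$ be minimal with $n_{j+1}\ge2^l$. By (9), fewer than $2^l$ of the $w_i$ exceed $2^{-j}u_j$; if $j=0$, none does. So the coordinate of rank $2^l$ is at most $2^{-j}u_j$. Summing over $l$,
$$\|w\|_{\rho,q}^q\le C\sum_{j\ge0}(2^{-j}u_j)^q\,n_{j+1}^{q(1-\rho)}.$$
Since $q(1-\rho)\le1$, Jensen's inequality gives $\mathbb E\|w\|_{\rho,q}^q\le C\sum_j(2^{-j\rho}u_j)^q\le C\delta_n^q$. □

*Proof of Lemma 3.5.* We always have $\mathbb E\|W-w\|_1\le2$. Since $u_0\le C\delta_n$, we may assume $u_0\le1/4$. Put
$$S=\sum_jw_j,\qquad S_i=\sum_{j:\,Y_j\ge Y_i}w_j,\qquad z_i=\frac{S_i}{R_i}-w_i.$$

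*A deterministic bound.* For this step, label the observations so that $Y_1<\dots<Y_n$. Let $D_i=S\prod_{j<i}(1-1/R_j)-S_i$, with $S_{n+1}=0$. Then
$$D_1=0,\qquad D_{i+1}=(1-1/R_i)D_i-z_i,\qquad SW_i-w_i=D_i/R_i+z_i.$$
The recursion gives $|D_i|/R_i\le|D_i|-|D_{i+1}|+|z_i|$. Summing, $\sum_i|D_i|/R_i\le\sum_i|z_i|$. Since $\sum_iW_i=1$, we obtain
$$\|W-w\|_1\le|S-1|+2\sum_i|z_i|.\tag{10}$$

*Expectations.* Return to the original labels, and put $V=\int w\,dF$. By (9), $V\le1$. The variable $S$ has mean $1-u_0$ and variance at most $V$. Hence $\mathbb E|S-1|\le u_0+\sqrt V$ and $\mathbb ES^2\le2$.

Let $\pi(y)=G(y)(1-F(y))/\mu$. Given $Y_i=y$, the variable $R_i-1$ is binomial with parameters $n-1$ and $\pi(y)$. Therefore
$$\mathbb E(R_i^{-2}\mid Y_i=y)\le2\,\mathbb E\Big(\frac1{R_i(R_i+1)}\Bigm|Y_i=y\Big)\le\frac2{(n\pi(y))^2}.$$

If $F(y)\le u_0$, then $z_i=R_i^{-1}\sum_{j\ne i}w_j$. The Cauchy–Schwarz inequality gives $\mathbb E(|z_i|\mid Y_i=y)\le2/(n\pi(y))$.

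If $F(y)>u_0$, then
$$R_iz_i=\sum_{j\ne i}\mathbf 1_{\{Y_j\ge y\}}\big(w(Y_j)-w(y)\mathbf 1_{\{T_j\le y\}}\big).$$
These terms are independent. They are centered, because $\mathbb P(T_j\le y\mid Y_j)=G(y)/G(Y_j)$ on $\{Y_j\ge y\}$. Each has variance at most $w(y)^2\pi(y)$. By the Cauchy–Schwarz inequality, $\mathbb E(|z_i|\mid Y_i=y)\le\sqrt2\,w(y)(n\pi(y))^{-1/2}$.

Integrating both bounds against $n\,dF^*$ gives
$$\mathbb E\sum_i|z_i|\le2\int_{\{F\le u_0\}}\frac{dF}{1-F}+\sqrt2\int\sqrt{\frac w{1-F}}\,dF.$$
The first term is at most $3u_0$. The part of the last integral over $\{F\le1/2\}$ is at most $\sqrt{2V}$. On $\{F>1/2\}$ we have $w\le4V$, since $w$ is nonincreasing on $\{F>1/4\}$. That part is therefore at most $C\sqrt V$. By (10), $\mathbb E\|W-w\|_1\le C(u_0+\sqrt V)$, and Lemma 3.4 concludes the proof. □

*Proof of Corollary 3.6.* In (J) with $\alpha=0$, we have $\rho=1/3$ and $q=3/2$. Then $\|a\|_{\rho,q}^{3/2}=\sum_l2^lA_l^{3/2}\le2\sum_ia_i^{3/2}$, and Lemma 3.3 gives the upper bound.

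For the lower bound, normalize $\|a\|_{3/2}=1$. Take $X_i=\xi_ie_0+e_i/2$, with independent $\xi_i$ uniform on $[-1/2,1/2]$. Put $r_i=\sqrt{a_i}/4$, $\theta_0=1$ and $\theta_i=-2\xi_i\mathbf 1_{\{|\xi_i|\le r_i\}}$. For $i\ge1$ we have $\theta_i^2\le1/4$, and $\sum_{i\ge1}\mathbb E\theta_i^2\le1/8$. By Markov's inequality, $\mathbb P(\theta\in\Theta_0\mid\xi_i)\ge5/6$ for each $i$.

The weighted empirical function for this $\theta$ jumps at $t=0$ by at least $\sum_ia_i\mathbf 1_{\{|\xi_i|\le r_i\}}$, whereas the centering is continuous in $t$. The deviation is at least half of the jump. So the expected supremum is at least $\frac12\cdot\frac56\sum_i2a_ir_i=\frac5{24}$. □

*Proof of Corollary 3.7.* The function $u\mapsto K_1((t-u)/h_K)$ is a signed mixture of indicators of open or closed left half-lines, with total mass at most the variation of $K_1$. The function $z\mapsto H((y-z)/h_H)$ is a probability mixture of such indicators. So the numerator and denominator of $\check F$ differ from those of $\bar F$ by at most $C\Delta(\widehat J)$. Both ratios lie in $[0,1]$. As at the end of the proof of Theorem 3.2, we get $|\check F-\bar F|\le C\Delta(\widehat J)/\phi$, and Theorem 3.2(i) applies. □

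*Proof of Lemma 4.2.* Put $u_{-1}=0$ and $\pi_l=u_l-u_{l-1}$, and keep the finitely many $l$ with $\pi_l>0$. Let $\delta'$ be the $\ell^q$ norm of $(2^{-l\rho}\pi_l)$. The sequence $(2^{-l\rho}u_l)$ is the convolution of $(2^{-l\rho}\pi_l)$ with $(2^{-l\rho})_{l\ge0}$. Young's inequality and Lemma 3.4 therefore give $\delta'\ge c\delta_n$. Define
$$b_l=(2^{-l\rho}\pi_l/\delta')^q,\qquad h_l=(2^{-l}b_l^{d/2})^{1/\lambda},\qquad D_l=\lceil2^lh_l^{2s+1}\rceil=\lceil(b_l/h_l^2)^{d/2}\rceil.$$
Then $\sum_lb_l=1$ and $\pi_lh_l^\nu=\delta'b_l$.

The interval $\{u_{l-1}/2<F\le u_l/2\}$ has $F^*$-mass at most $2^l/n$. Split it into $D_l$ intervals of equal $F^*$-mass, and give each of them the value $r_k=h_l$. Number all the intervals from left to right. The second assertion follows from the choice of $D_l$. The third follows from $\sum_kF(B_k)r_k^\nu=\frac12\sum_l\pi_lh_l^\nu=\delta'/2$.

For the first assertion, note that
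$$\sum_kk^{2\alpha}r_k^2\le\sum_l\Big(h_l^d\sum_{j\le l}D_j\Big)^{2/d}.$$
For $j\le l$ we have $h_l^2b_j/h_j^2=2^{-2(l-j)/\lambda}\,b_l^{d/\lambda}b_j^{1-d/\lambda}$. Hence
$$h_l^d\sum_{j\le l}D_j\le(l+1)2^{-ld/\lambda}+\sum_{j\le l}2^{-(l-j)d/\lambda}\big(b_l^{d/2}+b_j^{d/2}\big).$$
By Young's inequality, the right side has bounded norm in $\ell^{2/d}$. □

*Proof of Corollary 4.3.* Let $\gamma(u)=G(F^{-1}(u))/\mu$ and $\Lambda(u)=\int_0^u\gamma$. By monotone convergence, $(n^\rho\delta_n)^q$ increases to $\int_0^1u^{q-1}\Lambda(u)^{-\rho q}du$. Since $\gamma$ is nondecreasing,
$$(u/2)\,\gamma(u/2)\le\Lambda(u)\le u\,\gamma(u).$$
So the limit is finite if and only if $\int_0^1u^{q(1-\rho)-1}\gamma(u)^{-\rho q}du<\infty$, which is the stated condition. Now apply Theorem 4.1. If $\alpha=0$, then $q(1-\rho)=1$, and $\rho q$ equals $1/2$ in (J) and $s/(s+3)$ in (C). □

*Proof of Corollary 4.4.* The estimator $-\log(1-\min(\widehat F,1-\beta))$ has error at most $\Delta(\widehat F)/\beta$. For the lower bound, the values in (5) are at most $2/3\le1-\beta$, and the corresponding cumulative hazard is $\log2+\log(1+z_\omega(\eta))$. This is a bi-Lipschitz function of $z_\omega(\eta)$, so the proof of Theorem 4.1 applies unchanged. □

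## Conclusion

For bounded functional covariates with regular projections, formula (1) gives the cost of independent left truncation when estimation must be uniform over a ball or a Sobolev ellipsoid of indices. It holds at every sample size, and it is attained without knowledge of $F$ or $G$. The condition under which truncation leaves the rate unchanged is weaker than Woodroofe's, and for joint distribution functions over the ball it is $\int dF/\sqrt G<\infty$.

Our bounds are in mean rather than almost complete, and they concern the cumulative hazard rather than its derivative. The upper bounds apply in particular when one index is exact, but the lower bounds are not claimed for that submodel. That case remains open, as do unbounded covariates and problem (J) for $\alpha\ge1/2$.

## References

[1] I. S. Abramson, *On bandwidth variation in kernel estimates: a square root law*, Annals of Statistics, **10** (1982), 1217–1223.

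[2] A. Aït-Saïdi, F. Ferraty, R. Kassa and P. Vieu, *Cross-validated estimations in the single-functional index model*, Statistics, **42** (2008), 475–494.

[3] A. R. Asadi, E. Abbe and S. Verdú, *Chaining mutual information and tightening generalization bounds*, Advances in Neural Information Processing Systems, **31** (2018).

[4] D. Bartl and S. Mendelson, *Empirical approximation of the gaussian distribution in $\mathbb R^d$*, arXiv:2309.02013.

[5] D. Bartl and S. Mendelson, *A uniform Dvoretzky–Kiefer–Wolfowitz inequality*, arXiv:2312.06442.

[6] P. P. Bergmans, *A simple converse for broadcast channels with additive white Gaussian noise*, IEEE Transactions on Information Theory, **20** (1974), 279–280.

[7] D. Chen, P. Hall and H.-G. Müller, *Single and multiple index functional regression models with nonparametric link*, Annals of Statistics, **39** (2011), 1720–1747.

[8] S. Dirksen, S. Mendelson and A. Stollenwerk, *Sharp estimates on random hyperplane tessellations*, SIAM Journal on Mathematics of Data Science, **4** (2022), 1396–1419.

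[9] S. Dirksen and N. Q. D. Strachan, *A resolution of the Gaussian hyperplane tessellation conjecture on the sphere*, arXiv:2508.05194.

[10] F. Ferraty, A. Peuch and P. Vieu, *Modèle à indice fonctionnel simple*, Comptes Rendus Mathématique, **336** (2003), 1025–1028.

[11] Q. Han and J. A. Wellner, *Convergence rates of least squares regression estimators with heavy-tailed errors*, Annals of Statistics, **47** (2019), 2286–2319.

[12] S. He and G. L. Yang, *Estimation of the truncation probability in the random truncation model*, Annals of Statistics, **26** (1998), 1011–1027.

[13] J. Langford and J. Shawe-Taylor, *PAC-Bayes & margins*, Advances in Neural Information Processing Systems, **15** (2002).

[14] M. Ledoux and M. Talagrand, *Probability in Banach Spaces*, Springer, Berlin, 1991.

[15] D. Lynden-Bell, *A method of allowing for known observational selection in small samples applied to 3CR quasars*, Monthly Notices of the Royal Astronomical Society, **155** (1971), 95–118.

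[16] S. Mekkaoui, A. A. Bouchentouf and A. Rabhi, *Strong uniform consistency of the conditional hazard function with functional explanatory variable in single functional index model under randomly truncated data*, Filomat, **38** (2024), 6911–6935.

[17] S. Oymak and B. Recht, *Near-optimal bounds for binary embeddings of arbitrary sets*, arXiv:1512.04433.

[18] W. Stute and J.-L. Wang, *The central limit theorem under random truncation*, Bernoulli, **14** (2008), 604–622.

[19] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, New York, 2009.

[20] M. Woodroofe, *Estimating a distribution function with truncated data*, Annals of Statistics, **13** (1985), 163–177.

[21] A. Xu and M. Raginsky, *Information-theoretic analysis of generalization capability of learning algorithms*, Advances in Neural Information Processing Systems, **30** (2017).
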